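# The Optimal Stationarity Floor for Riemannian Optimization with an Inexact Proximal Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close to stationarity one can get on an unknown manifold that is accessible only through an approximate proximal sampler. With step size $\lambda$, temperature $\tau$ and Wasserstein error $\varepsilon$, the PRISM recursion of Wu et al. leaves a Riemannian gradient of order $\sqrt\tau+\varepsilon/\lambda$. We show that this order is tight for the recursion when $\varepsilon\le\lambda$, and we find the best residual over all algorithms. Consider closed $m$-dimensional $C^3$ manifolds with uniform regularity bounds, small $\lambda$ and $\varepsilon$, and $\tau\le1$. Put $s=\lambda\tau$. As $\varepsilon$ decreases, the optimal residual passes through three regimes:
$$\varepsilon,\qquad s(\varepsilon/s)^{4/(m+8)},\qquad (\varepsilon s^{m/4})^{4/(m+6)}.$$
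Our bounds match up to constants, except in a logarithmic window at the first transition, where they match up to $\log(1/s)$. The lower bound allows arbitrarily many adaptive calls at arbitrary ambient points. For nondegenerate objectives and targets below $s$, we also determine the number of calls up to logarithms and constant factors in the target. Both results extend to $C^k$ manifolds for every integer $k\ge3$.

## 1 Introduction

Consider the problem
$$\min_{y\in\mathcal M}f(y),\qquad \mathcal M\subset\mathbb R^D,$$
with a known objective $f$ and an unknown closed $m$-dimensional manifold $\mathcal M$ that supports a data distribution $\mu$. Wu et al. [1] approach it through the kernel
$$Q_x(dy)\ \propto\ \exp\Big[-\frac{f(y)}\tau-\frac{\|y-x\|^2}{2\lambda\tau}\Big]\mu(dy).\tag{1}$$
They assume a sampler $\widehat Q$ satisfying
$$W_2(\widehat Q_x,Q_x)\le\varepsilon\quad\text{for every anchor }x\in\mathbb R^D.\tag{2}$$
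Their method, PRISM, iterates $X_{j+1}\sim\widehat Q_{X_j}$. Let $g$ be the Riemannian gradient and $P$ a nearest-point map onto $\mathcal M$. At constant temperature, their Theorem 4.5 gives
$$\frac1N\sum_{j=1}^N\mathbb E\|g(P(X_j))\|^2\le C\Big[\frac1{N\lambda}+\tau+\frac{\varepsilon^2}{\lambda^2}\Big].\tag{3}$$

More iterations do not reduce the last two terms. These terms could measure information that the sampler lacks, or information that the recursion leaves unused. In the first case progress requires a better sampler, and in the second a better algorithm is enough. We therefore ask:

> *What is the smallest Riemannian gradient that any algorithm can reach with an $\varepsilon$-accurate sampler at temperature $\tau$, and how many calls does it take?*

**Contributions.** We answer this question in fixed dimension, for small $\lambda$ and $\varepsilon$, under a uniform version of the assumptions in [1].

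Our first contribution is the optimal residual, which we call the *floor* (Theorem 4.1 and Table 1). The lower bound uses two manifolds that have no common approximate stationary point, although their kernels are $\varepsilon$-close at every anchor. The misleading sampler is thus the exact kernel of a slightly wrong smooth manifold. The matching algorithm compares the output densities at two anchors, which reveals displacements of $\mathcal M$ too small to be seen in the positions of the draws.

**Table 1.** Gradient floor for $C^3$ manifolds, with $s=\lambda\tau$. The last column is sharp up to constants, except that a factor of at most $\log(1/s)$ is lost when it lies between $s/\log(1/s)$ and $s$.

| Sampler error | Guarantee of [1] | Optimal floor |
|---|---|---|
| $\varepsilon\ge s$ | $\sqrt\tau+\varepsilon/\lambda$ | $\varepsilon$ |
| $s^{3+m/4}\le\varepsilon\le s$ | $\sqrt\tau$ | $s(\varepsilon/s)^{4/(m+8)}$ |
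| $\varepsilon\le s^{3+m/4}$ | $\sqrt\tau$ | $(\varepsilon s^{m/4})^{4/(m+6)}$ |

Our second contribution is the number of calls for nondegenerate objectives (Theorem 4.2). For $C^3$ manifolds and a target of order $\delta\le s$, an exact sampler needs $(s/\delta)^{m/2}$ calls, up to logarithms. If $\delta\gg s^2$, this number jumps by a factor $s^2/\delta^3$ as $\varepsilon$ grows, well before the target becomes unreachable.

Finally, Proposition 4.3 shows that the residual in (3) is attained by PRISM when $\varepsilon\le\lambda$. The gains in Table 1 therefore require a different algorithm.

**Related work.** To our knowledge, (3) is the best previous guarantee under (2), and no lower bound was known in this model.

*Optimization on learned manifolds.* Kharitenko et al. [2] assume uniform accuracy of a denoiser and its Jacobian at noise level $\sigma$, which corresponds to $\sqrt s$ here. Their landing flow has residual $\widetilde O(\sigma)$ plus the denoiser error. Zhang et al. [3] also use denoising as an approximate projection. Descent with tangent spaces fitted to a point cloud is studied in [4, 5], and our outer loop is of this standard type. Naldi et al. [6] analyze sampled proximal steps at fixed temperature in Euclidean space, measuring stationarity of a smoothed envelope.

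*Manifold estimation.* We take local polynomial fitting and the use of small bumps from Aamari and Levrard [7]. The closest error floor is that of Aamari and Knop [8], who estimate $C^2$ manifolds in Hausdorff distance from adversarial statistical queries. Wasserstein perturbations appear in tangent estimation [9] and in minimax theory [10]. These works perturb one distribution, whereas our hard instances must stay close under every exponential tilt. The reduction to two nearby models is classical [11].

*Scores and density ratios.* Our coarse estimate of the normal space resembles the singular-value method of Stanczuk et al. [12]. Li et al. [13] observe that geometry enters a score at the large order $\sigma^{-2}$, and a similar amplification drives our middle regime. We extract it with a localized form of log-linear density-ratio fitting [14].

## 2 Problem Formulation

### 2.1 Instances

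*Notation conventions.* Fix integers $D>m\ge1$ and $k\ge3$, and a number $A\ge A_0(m,D,k)$ large enough to accommodate our examples. Constants $c,C>0$ depend only on $m,D,k,A$ and may change between lines. We write
$$s=\lambda\tau,\qquad\sigma=\sqrt s.$$
The projector onto $T_p\mathcal M$ is $\Pi_p$, so that $g(p)=\Pi_p\nabla f(p)$.

**Assumption 2.1.** An *instance* $(\mathcal M,\mu,f)$ has the following properties.

1. $\mathcal M\subset B(0,A)$ is a compact $m$-dimensional $C^k$ submanifold without boundary, with reach at least $1/A$. For each $p\in\mathcal M$, its intersection with the cylinder
$$\{p+t+h:\ t\in T_p\mathcal M,\ h\perp T_p\mathcal M,\ \|t\|,\|h\|\le1/A\}$$
is the graph of a map on $\{\|t\|\le 1/A\}$ with $C^k$ norm at most $A$.
2. $\mu$ has a density $\rho\ge1/A$ with respect to volume on $\mathcal M$, and $\|\rho\|_{C^1}\le A$.
3. $f\in C^2(\mathbb R^D)$, and $\|\nabla f\|,\|\nabla^2f\|\le A$.

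Every problem satisfying Assumptions 2.1–2.3 of [1] is an instance for $k=3$ and some $A$, after $f$ is modified away from $\mathcal M$.

An instance is *nondegenerate* if there is a set $\mathcal V$ of at most $A$ real numbers with
$$\operatorname{dist}(f(p),\mathcal V)\le A\|g(p)\|^2\quad\text{for all }p\in\mathcal M.$$
Every Morse function satisfies this for some $A$, with $\mathcal V$ its set of critical values.

### 2.2 Sampler Access

An algorithm knows $f$ and all parameters, but neither $\mathcal M$ nor $\mu$. It chooses anchors $x\in\mathbb R^D$ adaptively and receives a fresh draw from $\widehat Q_x$ at each call. The Markov kernel $\widehat Q$ is arbitrary subject to (2). Randomization and computation are free.

A point $z$ is a *$\delta$-solution* if
$$\operatorname{dist}(z,\mathcal M)\le1/5\qquad\text{and}\qquad\|g(P(z))\|\le\delta.$$
The weak feasibility requirement strengthens the lower bounds. Our algorithm achieves distance $O(\delta)$.

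Let $\mathsf N(\delta)$ be the least number of calls with which some algorithm returns a $\delta$-solution with probability at least $2/3$, for every instance and every sampler satisfying (2). Let $\mathsf N_{\rm nd}(\delta)$ be the same quantity for nondegenerate instances. The *floor* is
$$\delta_\star=\inf\{\delta:\mathsf N(\delta)<\infty\}.$$

## 3 Gradient Descent with Sampled Tangent Spaces

This section describes the algorithm. Its analysis is in Appendix A.

### 3.1 Two Sources of Geometric Information

For a target $\delta$, define
$$w=\min\{\sigma,\delta^{1/(k-1)}\},\qquad q=(w/\sigma)^m,\qquad \mathcal E(\delta)=\delta\sqrt q\,\max\{w,\ w^2/s\}.\tag{4}$$
Write $\mathcal M$ locally as a graph $h=u(t)$. On a patch of radius $w$, a Taylor polynomial captures the slope of $u$ to order $\delta$. A suitably placed kernel gives this patch mass of order $q$, so the sampler can move its points by about $\varepsilon/\sqrt q$. Regressing heights on tangent coordinates therefore has slope error about $\varepsilon/(w\sqrt q)$.

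The second source is the exact identity
$$\log\frac{dQ_{x+v}}{dQ_x}(y)=\frac{\langle v,y\rangle}{s}+\text{const}.\tag{5}$$
For normal $v$, the right side is the height magnified by $1/s$, and the unknown density $\rho$ has cancelled. Fitting this ratio has slope error about $s\varepsilon/(w^2\sqrt q)$. The condition $\varepsilon\le\mathcal E(\delta)$ says that at least one of the two errors is at most $\delta$.

### 3.2 Probing the Manifold

Put $J(y)=y+\lambda\nabla f(y)$ and $\varrho=C_1(\sigma+\delta)$. Let $\operatorname{Locate}(x)$ be the coordinatewise median of $\lceil C\log(1/\delta)\rceil$ draws at $x$. The constants $C_1,C_2,r,R,B,\eta_0,\alpha$ below are chosen in Appendix A.

**Algorithm 1: $\operatorname{Probe}(z)$.**

1. *Center.* Compute $z'=\operatorname{Locate}(J(z))$. Set $o=z$ if $\|z'-z\|\le2\varrho$, and $o=z'$ otherwise.
2. *Coarse tangent space.* For $i=1,\dots,D$, start from $v_i=re_i$ and repeat $\lceil\log_2(1/\varrho)\rceil$ times
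$$v_i\leftarrow v_i-\big(\operatorname{Locate}(J(o)+v_i)-o\big).$$
Let $T^\perp$ be spanned by the top $D-m$ left singular vectors of $[v_1,\dots,v_D]$. If $\delta\ge\eta_0\sigma/2$, return $(o,T)$.
3. *Draws.* If $\varepsilon\le\delta w\sqrt q$ (*height mode*), set $n=\lceil4/(\eta_0^2q)\rceil$. Otherwise (*ratio mode*), set $n=\lceil s^2/(q\delta^2w^2)\rceil$. For $e=0$ and for each $e$ in an orthonormal basis of $T^\perp$, draw $n$ points $\widehat Y_i$ at $J(o)+re$. Write $\mathbb A_e\varphi=(nq)^{-1}\sum_i\varphi(\widehat Y_i)$.
4. *Height fit.* Use coordinates $y=o+t+h$ with $t\in T$ and $h\in T^\perp$. Let
$$\chi(y)=(1-\|t\|/w)_+\min\{1,(2-\|h\|/R)_+\}.$$
Minimize $\mathbb A_0[\chi\|h-\pi(t)\|^2]$ over polynomials $\pi$ of degree less than $k$. Set $\hat u=\pi(0)$ and $\hat L=D\pi(0)$.
5. *Ratio fit, in ratio mode only.* Let $\mathbf b$ list the monomials in $t/w$ of degree less than $k$. For each basis vector $e$, minimize
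$$\Psi_e(\theta)=\mathbb A_0[\chi\exp\langle\theta,\mathbf b\rangle]-\mathbb A_e[\chi\langle\theta,\mathbf b\rangle]\quad\text{over }\|\theta\|\le B.$$
Replace row $e$ of $\hat L$ by $s/(rw)$ times the degree-one coefficients of the minimizer.
6. *Output.* Repeat steps 3–5 independently $\lceil C\log(1/\delta)\rceil$ times and take entrywise medians of $(\hat u,\hat L)$. Return $o+\hat u$ and the subspace $\{t+\hat Lt:t\in T\}$.

### 3.3 The Outer Iteration

**Algorithm 2.** Draw $z\sim\widehat Q_0$. Repeat the following at most $C\delta^{-2}$ times, or at most $C\log(1/\delta)$ times for nondegenerate instances, and return the last $\hat p$.

1. Compute $(\hat p,\hat T)=\operatorname{Probe}(z)$, and let $\hat g$ be the projection of $\nabla f(\hat p)$ onto $\hat T$.
2. If $\|\hat g\|\le C_2\delta$, stop. Otherwise set $z=\hat p-\alpha\hat g$.

## 4 Optimization Guarantees and Lower Bounds

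Throughout this section, Assumption 2.1 holds and
$$0<\lambda\le\lambda_0,\qquad0<\tau\le1,\qquad0\le\varepsilon\le\varepsilon_0,$$
where $\lambda_0,\varepsilon_0>0$ are small constants depending only on $m,D,k,A$. The proofs are in Appendix C.

### 4.1 The Stationarity Floor

The function $\mathcal E$ is continuous and increasing, and $\mathcal E(\delta)\le\delta$. Its inverse at $\varepsilon$ is
$$\Phi=\begin{cases}\varepsilon,&\varepsilon\ge s^{(k-1)/2},\\[2pt] (\varepsilon s^{1+m/4})^{\frac{2(k-1)}{2k+m+2}},&s^{k+m/4}\le\varepsilon\le s^{(k-1)/2},\\[2pt] (\varepsilon s^{m/4})^{\frac{2(k-1)}{2k+m}},&\varepsilon\le s^{k+m/4}.\end{cases}$$

**Theorem 4.1.** Let $\varepsilon>0$.

(a) We have $\delta_\star\le C\Phi$. Algorithm 2 attains this bound with a number of calls polynomial in $1/\Phi$, and its output satisfies $\mathbb E\|g(P(\hat p))\|^2\le C\Phi^2$.

(b) We have $\delta_\star\ge c\Phi$ unless
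$$\big(s/\log(1/s)\big)^{(k-1)/2}<\Phi<s^{(k-1)/2}.\tag{6}$$
In the window (6), $\delta_\star\ge c\Phi/\log^{(k-1)/2}(1/s)$.

Part (b) holds already for nondegenerate instances, and even if each call may choose its own temperature in $[\tau,1]$.

Temperature alone thus imposes no floor, since $\Phi\to0$ as $\varepsilon\to0$. The required accuracy does depend strongly on dimension. For $k=3$ and fixed $\lambda,\tau$, reaching a small target $\delta$ requires $\varepsilon=O(\delta^{(m+6)/4})$.

For $k=3$, the theorem gives the simple bound $\delta_\star\le C(\varepsilon+\lambda\tau)$. No bound of order $\varepsilon^a+(\lambda\tau)^b$ with fixed $a>0$ and $b>1$ holds in all dimensions. To see this, take $\varepsilon=s^\ell$ with $\ell>\max\{1,b/a\}$. For large $m$ we get $\Phi=s^{1+4(\ell-1)/(m+8)}$, whose exponent is below $b$.

We do not know whether the logarithm in the window (6) is necessary. It disappears from the lower bound if (2) is required only within distance $1/20$ of $\mathcal M$ (Remark B.5).

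### 4.2 The Number of Sampler Calls

The two fits in Algorithm 1 have very different costs. The next theorem shows that both costs are unavoidable.

**Theorem 4.2.** Let $0<\delta\le s^{(k-1)/2}$, with $w,q$ as in (4). Consider either of the cases

(a) $\varepsilon\le w^k\sqrt q$, with $n_\star=1/q$;

(b) $w^k\sqrt q\le\varepsilon\le(w/s)\,w^k\sqrt q$, with $n_\star=s^2/(qw^{2k})$.

Then
$$\mathsf N_{\rm nd}(c\delta)\ge cn_\star,\qquad \mathsf N_{\rm nd}(C\delta)\le Cn_\star\log^3(1/\delta).$$
Without nondegeneracy, $\mathsf N(C\delta)\le Cn_\star\delta^{-2}\log^2(1/\delta)$.

Case (b) occurs when $\delta\ge s^{k-1}$. There the sampler can hide the height of a small bump, but it cannot hide the redistribution of mass that the bump causes. Detecting that redistribution costs the extra factor $s^2/w^{2k}$.

### 4.3 The Residual of the PRISM Recursion

**Proposition 4.3.** If $\varepsilon\le\lambda$, there are a nondegenerate instance and a sampler satisfying (2) for which PRISM, from any initial point, satisfies
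$$\lim_{N\to\infty}\frac1N\sum_{j=1}^N\mathbb E\|g(P(X_j))\|^2\ge c\Big(\tau+\frac{\varepsilon^2}{\lambda^2}\Big).$$

In this range, the analysis in [1] loses only constants in its residual.

## 5 Concluding Remarks

We have characterized, up to one logarithmic window, the stationarity attainable from an inexact proximal sampler on a closed manifold.

First, the residual $\sqrt\tau+\varepsilon/\lambda$ comes from the recursion. Other uses of the same sampler reach $\varepsilon+\lambda\tau$ or less. Second, further progress is limited by a floor with three regimes and dimension-dependent exponents. Third, on nondegenerate problems the number of calls can jump polynomially before the floor is reached.

The exact order inside (6) remains open, as does the optimal number of calls without nondegeneracy. We have not tracked how the constants depend on dimension, and we have not treated manifolds with boundary.

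## Appendix A. Analysis of the Algorithm

In this appendix $\varepsilon\le\mathcal E(\delta)\le\delta\le\delta_0$. The constants $\lambda_0$ and $\delta_0$ are chosen last, so $\sigma$, $\delta$ and $\varrho$ are as small as needed.

Assumption 2.1 has the following standard consequences, for $p,y\in\mathcal M$ and $v\in T_p\mathcal M$:
$$\|(I-\Pi_p)(y-p)\|\le C\|y-p\|^2,\quad\|\Pi_y-\Pi_p\|\le C\|y-p\|,\quad\operatorname{dist}(p+v,\mathcal M)\le C\|v\|^2.\tag{7}$$
Also $\mu(B(p,a))\asymp a^m$ for $0<a\le1$.

### A.1 Localization of the Kernel

Let $\phi_x(y)=\lambda f(y)+\|y-x\|^2/2$, so that $Q_x\propto e^{-\phi_x/s}\mu$. The following is a variant of [1, Lemma B.3].

**Lemma A.1.** There is $r_0>0$ with the following property. If $\lambda\le r_0$, $p\in\mathcal M$, $\|v\|\le r_0$ and $x=J(p)+v$, then $\phi_x$ has a unique minimizer $y_x$ on $\mathcal M$, and
$$\|y_x-p-\Pi_pv\|\le\tfrac12\|\Pi_pv\|,\tag{8}$$
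$$c\sigma^{-m}e^{-\|y-y_x\|^2/s}\le\frac{dQ_x}{d\mu}(y)\le C\sigma^{-m}e^{-\|y-y_x\|^2/(4s)}.\tag{9}$$
For large enough $C_1$, $\|\operatorname{Locate}(x)-y_x\|\le\varrho$ with probability at least $1-\delta^5$.

*Proof.* For $p',y\in\mathcal M$ and $v'=x-J(p')$, Taylor's theorem and (7) give
$$\phi_x(y)-\phi_x(p')=-\langle\Pi_{p'}v',y-p'\rangle+\big(\tfrac12+O(\|v'\|+\lambda)\big)\|y-p'\|^2.\tag{10}$$
Taking $p'=p$ shows that any minimizer satisfies $\|y_x-p\|\le4\|\Pi_pv\|$. The vector
$$v_x=x-J(y_x)=v-(y_x-p)+O(\lambda\|y_x-p\|)$$
is normal at $y_x$ and has norm $O(r_0)$. By (7), both $\Pi_pv_x$ and $(I-\Pi_p)(y_x-p)$ are $O(r_0\|y_x-p\|)$. This proves (8) for small $r_0$.

Taking $p'=y_x$ in (10) puts $\phi_x(y)-\phi_x(y_x)$ between $\frac14\|y-y_x\|^2$ and $\|y-y_x\|^2$. Uniqueness follows. Summing over dyadic shells gives (9) and $\int\|y-y_x\|^2dQ_x\le Cs$.

By (2), a draw from $\widehat Q_x$ has mean squared distance at most $C(s+\delta^2)$ from $y_x$. Markov's inequality and Hoeffding's bound for the median give the last claim. ∎

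### A.2 Accuracy of a Probe

**Lemma A.2.** Let $d=\operatorname{dist}(z,\mathcal M)\le r$. With probability at least $1-C\delta^4$, the output $(\hat p,\hat T)$ of $\operatorname{Probe}(z)$ satisfies, for some $p\in\mathcal M$,
$$\|p-z\|\le C(d+\delta),\qquad\|\hat p-p\|\le C\delta,\qquad\angle(\hat T,T_p\mathcal M)\le C\delta.$$

*Proof.* Take $r\le r_0/4$. There are $O(\log(1/\delta))$ uses of Locate, and we assume that all of them succeed.

**The center.** By (8), $\|y_{J(z)}-z\|\le4d$. If $o=z'$, then $\|y_{J(z)}-z\|>\varrho$, so $\|z'-z\|\le8d$. In both cases,
$$\|o-z\|\le8d,\qquad\operatorname{dist}(o,\mathcal M)\le\min\{3\varrho,9d\}.\tag{11}$$

**The coarse tangent space.** Let $p_0=P(o)$ and $\Pi=\Pi_{p_0}$. Each anchor $J(o)+v$ equals $J(p_0)+v'$ with $\|v'-v\|\le6\varrho$. While $\|v\|\le3r$, (7) and (8) show that an update $v\mapsto v^+$ satisfies
$$\|\Pi v^+\|\le\tfrac12\|\Pi v\|+C\varrho,\qquad\|(I-\Pi)(v^+-v)\|\le C\|\Pi v\|^2+C\varrho,$$
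with $C$ independent of $r$. By induction, $\|\Pi v\|\le2^{-j}r+C\varrho$ after $j$ updates, and the normal component moves by at most $C(r^2+\varrho\log(1/\varrho))$ in total. Choosing $r$ and then $\varrho$ small makes this at most $r/(4\sqrt D)$, and keeps $\|v\|\le3r$.

The final matrix $V=[v_1,\dots,v_D]/r$ therefore satisfies $\|\Pi V\|\le C\varrho$ and $\|V-(I-\Pi)\|\le1/2$. Its top $D-m$ singular values are at least $1/2$. Every unit vector in $T^\perp$ is thus $Va$ for some $\|a\|\le2$, and so $\angle(T,T_{p_0}\mathcal M)\le C\varrho$. If $\delta\ge\eta_0\sigma/2$, then $\varrho\le C\delta$ and the lemma holds with $p=p_0$.

**Local averages.** Now let $\delta<\eta_0\sigma/2$, where $\eta_0\le1$. Then $\varrho\le2C_1\sigma$. By the implicit function theorem, for a small constant $R$ the set $\mathcal M\cap\{\|t\|,\|h\|\le3R\}$ is a graph $h=u(t)$ over $\|t\|\le3R$, with
$$\|u\|_{C^k}\le C,\qquad\|Du\|\le1/4,\qquad\|u\|\le R.$$
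Put $p=o+u(0)$. Since $\|u(0)\|\le2\operatorname{dist}(o,\mathcal M)$, (11) gives $\|p-z\|\le Cd$. It remains to estimate $u(0)$ and $Du(0)$ within $C\delta$.

For each anchor $x$ in step 3, (8) gives $\|y_x-o\|\le C\sigma$. By (9), on the graph over $\|t\|\le2w$ the law $Q_x$ has density $\asymp\sigma^{-m}$ in $t$. These constants do not depend on $\eta_0$. Set
$$\eta=\frac{\varepsilon}{w\sqrt q}+\frac1{\sqrt{nq}}.$$
In height mode, $\eta\le\delta+\eta_0/2\le\eta_0$. In ratio mode, $\varepsilon\le\delta w^2\sqrt q/s$, so $\eta\le2\delta w/s\le\eta_0$.

Let $S=\operatorname{supp}\chi$, and couple $Y\sim Q_x$ optimally with $\widehat Y\sim\widehat Q_x$. The $w$-neighborhood of $S$ has $Q_x$-mass at most $Cq$. Also $\mathbb P(\|\widehat Y-Y\|>w)\le\varepsilon^2/w^2\le q$. Hence $\mathbb P(\widehat Y\in S)\le Cq$.

Let $\varphi$ vanish outside $S$, be bounded by $C$, and be $C/w$-Lipschitz. Splitting according to whether $\|\widehat Y-Y\|\le w$ and using Cauchy–Schwarz,
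$$|\mathbb E\varphi(\widehat Y)-\mathbb E\varphi(Y)|\le C\big(\varepsilon\sqrt q/w+\varepsilon^2/w^2\big).$$
Since $\operatorname{Var}\varphi(\widehat Y)\le Cq$, we obtain
$$\mathbb E\Big|\mathbb A_e\varphi-q^{-1}\!\int\varphi\,dQ_{J(o)+re}\Big|\le C\eta.\tag{12}$$
The density bound gives $q^{-1}\int\chi\mathbf b\mathbf b^\top dQ_{J(o)}\succeq cI$. By (12), we can fix $\eta_0$ so that $\Gamma=\mathbb A_0[\chi\mathbf b\mathbf b^\top]\succeq cI/2$ with probability at least $0.95$.

**The height fit.** Let $u_T$ be the Taylor polynomial of $u$ of degree $k-1$. For $y\in S$ we have $\|h-u(t)\|\le C\operatorname{dist}(y,\mathcal M)$, because the graph is Lipschitz and the rest of $\mathcal M$ is at distance at least $R$. Therefore
$$\mathbb E\,\mathbb A_0\big[\chi\|h-u_T(t)\|\big]\le Cq^{-1}\mathbb E\big[\mathbf 1_S(\widehat Y)(w^k+\|\widehat Y-Y\|)\big]\le C\big(w^k+\varepsilon/\sqrt q\big).$$
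The coefficients of $\pi-u_T$ in the basis $\mathbf b$ are $\Gamma^{-1}\mathbb A_0[\chi\mathbf b(h-u_T)^\top]$. Outside a further event of probability $0.05$,
$$\|\pi(0)-u(0)\|+w\|D\pi(0)-Du(0)\|\le C\big(w^k+\varepsilon/\sqrt q\big).$$
The right side is at most $C\delta$ in both modes, and at most $C\delta w$ in height mode.

**The ratio fit.** By (5), the log-ratio on the graph is $L(t)=r\langle e,u(t)\rangle/s+\text{const}$. The density bounds give $|L|\le C$ on $\|t\|\le w$. Its Taylor polynomial $\langle\theta^*,\mathbf b\rangle$ has error at most $Cw^k/s\le C$ there. Thus $\|\theta^*\|\le B$ for a constant $B$.

Apply (12) to both terms of $\nabla\Psi_e(\theta^*)$. Their population values differ by $O(w^k/s)$, so
$$\mathbb E\|\nabla\Psi_e(\theta^*)\|\le C(\eta+w^k/s).$$
On $\|\theta\|\le B$, the Hessian of $\Psi_e$ dominates $c\Gamma$. Strong convexity places the minimizer within $C\|\nabla\Psi_e(\theta^*)\|$ of $\theta^*$. Outside a further event of probability $0.05$, this gives
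$$\|\hat L-Du(0)\|\le C\frac sw\Big(\eta+\frac{w^k}s\Big)\le C\delta.$$

Each repetition succeeds with probability at least $0.85$, so the medians succeed with probability at least $1-\delta^5$. ∎

### A.3 Descent and Termination

**Lemma A.3.** With probability at least $1-C\delta^2$, Algorithm 2 returns $\hat p$ with
$$\operatorname{dist}(\hat p,\mathcal M)+\|g(P(\hat p))\|\le C\delta.$$
It makes $O(n\delta^{-2}\log^2(1/\delta))$ calls, or $O(n\log^3(1/\delta))$ in the nondegenerate case. Here $n=1$ if Probe returns at step 2.

*Proof.* By (2), the first draw is within $r$ of $\mathcal M$ except with probability $\varepsilon^2/r^2$. The probes have total failure probability $O(\delta^2)$. Assume that no failure occurs.

Let $p_j$ be the point supplied by Lemma A.2 at iteration $j$, and put $g_j=g(p_j)$. Then $\|\hat g-g_j\|\le C\delta$. The next input is $p_j-\alpha g_j+O(\delta)$. By (7), its distance from $\mathcal M$ is at most $C(\alpha^2\|g_j\|^2+\delta)$, which is at most $r$ for small $\alpha$. Hence
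$$p_{j+1}=p_j-\alpha g_j+O(\alpha^2\|g_j\|^2+\delta).$$
By (7), $f(y)\le f(p)+\langle g(p),y-p\rangle+C\|y-p\|^2$ on $\mathcal M$. Since $g$ is bounded,
$$f(p_{j+1})\le f(p_j)-\alpha\|g_j\|^2+C\big(\alpha^2\|g_j\|^2+\delta\|g_j\|+\delta^2\big).$$
Choose $\alpha$ small and then $C_2$ large. Every nonterminal iteration then decreases $f$ by at least $\alpha\|g_j\|^2/2\ge c\delta^2$, so the stopping rule is met within $C\delta^{-2}$ iterations.

For a nondegenerate instance, the decrease is at least $ca_j$, where $a_j=\max\{\delta^2,\operatorname{dist}(f(p_j),\mathcal V)\}\le C$. The objective values with $a_j\in[a,2a)$ lie in at most $A$ intervals of length $4a$, so they account for $O(1)$ iterations. There are $O(\log(1/\delta))$ dyadic values of $a$.

At termination, $\|g_j\|\le C\delta$ and $\|P(\hat p)-p_j\|\le C\delta$, and $g$ is Lipschitz. Finally, each probe makes $O(n\log^2(1/\delta))$ calls. ∎

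## Appendix B. Manifolds with Nearly Identical Kernels

All examples lie in $\mathbb R^{m+1}$. Adding zero coordinates covers larger $D$, since kernels and nearest points depend only on the projection onto $\mathbb R^{m+1}$.

We use two published inequalities.

- For probability measures $\nu,\nu'$ on Euclidean space [15, Theorem 1],
$$W_2(\nu,\nu')\le2\sup\Big\{\int\varphi\,d(\nu-\nu'):\ \varphi\in C^1,\ \|\nabla\varphi\|_{L^2(\nu)}\le1\Big\}.\tag{13}$$
- A Gaussian law with covariance $aI$, conditioned on a convex set, satisfies $\operatorname{Var}\varphi\le a\,\mathbb E\|\nabla\varphi\|^2$ [16].

**Lemma B.1.** Suppose two nondegenerate instances share $f$ and have no common $\delta$-solution. Let $S^+$ and $S^-$ be samplers satisfying (2) for the respective instances.

1. If $S^+=S^-$, then $\mathsf N_{\rm nd}(\delta)=\infty$.
2. If $\operatorname{TV}(S_x^+,S_x^-)\le a$ for all $x$, then $\mathsf N_{\rm nd}(\delta)\ge1/(3a)$.
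3. If $\chi^2(S_x^\pm\|S_x)\le a$ for all $x$ and some kernel $S$, then $\mathsf N_{\rm nd}(\delta)\ge1/(18a)$.

*Proof.* Success on both instances requires output laws at total variation distance at least $1/3$. After $N$ calls, this distance is zero in case 1, and at most $Na$ in case 2 by successive couplings. In case 3 it is at most $\sqrt{2Na}$, by the chain rule for relative entropy and Pinsker's inequality applied to each sampler against $S$. ∎

### B.1 A Pair of Spheres

**Lemma B.2.** For $\lambda\le1/4$ and $0<\theta\le1/10$, there are two nondegenerate instances with the same objective and no common $\theta/4$-solution, whose kernels satisfy $W_2(Q_x^+,Q_x^-)\le C\theta$ for all anchors and all temperatures.

*Proof.* On the annulus $3/4<\|y\|<5/4$, define $\vartheta(y)$ by $\|y+\lambda\vartheta e_2\|=1+\vartheta$. By the implicit function theorem, $\vartheta$ is smooth with bounds independent of $\lambda$. Let $\mathcal M_\pm=\{\vartheta=\pm\theta\}$ carry the uniform law. Let $f=y_1+\vartheta(y)y_2$, cut off near the edges of the annulus.

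Then $\mathcal M_\pm$ is the sphere with center $c_\pm=\mp\lambda\theta e_2$ and radius $1\pm\theta$. On it, $f=\langle a_\pm,y\rangle$ with $a_\pm=e_1\pm\theta e_2$. Both instances are nondegenerate.

Suppose $z$ is a common $\theta/4$-solution. The unit vectors $\nu_\pm=(z-c_\pm)/\|z-c_\pm\|$ satisfy $\|\nu_+-\nu_-\|\le3\lambda\theta$ and $\sin\angle(\nu_\pm,a_\pm)\le\theta/4$. The sine of the angle is a metric on lines, so
$$\frac{2\theta}{1+\theta^2}=\sin\angle(a_+,a_-)\le\frac\theta2+3\lambda\theta,$$
which is false.

We now compare the kernels. Since $c_\pm+\lambda a_\pm=\lambda e_1$, the direction $\nu=(y-c_\pm)/(1\pm\theta)$ has density proportional to
$$\exp\big((1\pm\theta)\langle\nu,x-\lambda e_1\rangle/s\big)$$
under $Q_x^\pm$. The two laws have a common axis. It therefore suffices to couple their polar angles at cost $O(\theta)$. These have densities $p_\kappa$ and $p_{\kappa'}$ on $[0,\pi]$, where
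$$p_\kappa(a)=Z(\kappa)^{-1}e^{\kappa\cos a}\sin^{m-1}a,\qquad 0\le\kappa'-\kappa\le3\theta\kappa.$$

The density $p_\kappa$ is unimodal, since its derivative has the sign of $(m-1)\cos a-\kappa\sin^2a$. Let $a_0$ be a mode. Cauchy–Schwarz between $a_0$ and $a$ gives
$$|\varphi(a)-\varphi(a_0)|^2p_\kappa(a)\le\pi\int|\varphi'|^2p_\kappa.$$
So $p_\kappa$ has Poincaré constant at most $\pi^2$, and (13) gives $W_2^2(p_\kappa,p_{\kappa'})\le4\pi^2\chi^2(p_{\kappa'}\|p_\kappa)$.

Finally, $1-\cos a\asymp a^2$ implies $(\log Z)''(\kappa)=\operatorname{Var}(\cos a)\le C\kappa^{-2}$. Thus
$$1+\chi^2(p_{\kappa'}\|p_\kappa)=\frac{Z(2\kappa'-\kappa)Z(\kappa)}{Z(\kappa')^2}\le e^{C\theta^2}.\qquad∎$$

### B.2 A Pair of Rippled Hypersurfaces

A distant anchor concentrates the kernel near the boundary of the convex hull of $\mathcal M$, which amounts to cooling there. We therefore place all critical points strictly inside the hull.

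Write points as $(t,h)\in\mathbb R^m\times\mathbb R$. Fix a smooth hypersurface of revolution $\mathcal M_\circ$, diffeomorphic to a sphere and shaped like a flat disc with a thickened rim. Specifically, its intersection with $\{\|t\|\le3\}$ consists of the two flat pieces at $h=\pm1$, and both lie in the interior of its convex hull. We call their parts with $\|t\|\le2$ the *discs*. Let $\mu_\circ$ be the uniform law on $\mathcal M_\circ$.

Fix a smooth compactly supported $f$ whose only critical points on $\mathcal M_\circ$ are the two disc centers, and such that near the discs
$$f(t,h)=\iota\|t\|^2/2+h+\text{const},$$
with $\iota=1$ on the lower disc and $\iota=-1$ on the upper one. To construct it, let $f$ increase with positive derivative along the profile curve between the poles, and extend by a partition of unity. Denote the resulting kernel by $Q^\circ$.

Let $\psi$ be a Schwartz function on $\mathbb R^m$ with $\nabla\psi(0)=e_1$. Let $0\le\zeta\le1$ be smooth, supported in $\|t\|\le1$, and equal to $1$ on $\|t\|\le1/2$. For $0<w\le\min\{w_0,\sigma\}$, with $w_0$ a small constant, put
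$$u(t)=w^k\zeta(t)\psi(t/w),\qquad q=(w/\sigma)^m,\qquad K=2k+m.$$
Move both discs vertically by $\pm u(t)$. This carries $(\mathcal M_\circ,\mu_\circ)$ to $(\mathcal M_\pm,\mu_\pm)$, with kernels $Q^\pm$. Moving $Q_x^\pm$ back to $\mathcal M_\circ$ gives the *flattened* law $\widetilde Q_x^\pm$.

We use two fixed choices of $\psi$.

- The *compact* choice is supported in the unit ball.
- The *oscillating* choice is $\psi(t)=\psi_0(t)\sin t_1$. Here $\psi_0$ is a real Schwartz function with $\psi_0(0)=1$ whose Fourier transform is supported in the ball of radius $1/(2K)$.

**Lemma B.3.** The triples $(\mathcal M_\pm,\mu_\pm,f)$ are nondegenerate instances with no common $w^{k-1}/10$-solution.

*Proof.* We have $\|u\|_{C^j}\le Cw^{k-j}$ for $j\le k$. The perturbation is therefore small in $C^2$ and bounded in $C^k$. It multiplies the density by $(1+\|\nabla u\|^2)^{-1/2}$, so Assumption 2.1 holds. On a moved disc, $f=\iota\|t\|^2/2\pm u(t)+\text{const}$ has Hessian $\iota I+O(w)$. Elsewhere $\|g\|\ge c$. This gives nondegeneracy.

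Put $d=w^{k-1}$, and suppose $z$ is a common $d/10$-solution. Its two nearest points lie over the same disc, at coordinates $t_\pm$ with $\|\iota t_\pm\pm\nabla u(t_\pm)\|\le d/5$. Hence $\|t_\pm\|\le Cd$ and $\nabla u(t_\pm)=de_1+O(wd)$. It follows that $\|t_+-t_-\|\ge d$.

On the other hand, $z$ lies on the normal line at each nearest point, within distance $1/5$. So $\|t(z)-t_\pm\|\le\|\nabla u(t_\pm)\|/5\le2d/5$, a contradiction. ∎

The next lemma is the main estimate. The difficult anchors are those whose kernel has two separated modes, because changing their weights by $a$ can cost $\sqrt a$ in $W_2$. The oscillating choice makes this change negligible.

**Lemma B.4.** The following bounds hold for every $x\in\mathbb R^{m+1}$.

(a) For either choice, $W_2(Q_x^\pm,\widetilde Q_x^\pm)\le Cw^k\sqrt q$ and $\chi^2(\widetilde Q_x^\pm\|Q_x^\circ)\le Cw^{2k}q/s^2$.

(b) For the compact choice, $\operatorname{TV}(Q_x^+,Q_x^-)\le Cq$.

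(c) For the oscillating choice, if $12Kw^2\log(1/s)\le s$, then
$$W_2(Q_x^+,Q_x^-)\le Cw^k\sqrt q\,(1+w/s).$$

*Proof.* **Distant anchors.** Let $\omega_1,\omega_2$ be the masses of the discs under $Q_x^\circ$. The discs lie in the interior of the hull. Hence there is $c_0>0$ such that, for every unit vector $e$, a set of points $y'$ of $\mu_\circ$-mass at least $c$ satisfies $\langle e,y'-y\rangle\ge2c_0$ for all $y$ in the discs. Since $\phi_x(y)-\phi_x(y')=\langle x,y'-y\rangle+O(1)$ and $s\le1$,
$$\omega_i\le C\Lambda^{-12},\qquad\text{where }\Lambda=e^{c_0\|x\|/12}.\tag{14}$$

**The law on one disc.** Write $x=(x',x_h)$, and consider the disc at height $h_i$. The conditional law $\gamma$ of $Q_x^\circ$ on it has density proportional to
$$e^{-\beta\|t-t_0\|^2/(2s)}\mathbf 1_{\|t\|\le2},\qquad\beta=1+\iota\lambda\in[\tfrac12,\tfrac32],\quad t_0=x'/\beta.$$
For $\|t\|\le1$, put $d=\|t-t_0\|$. Move from $t$ toward $t_0$ by $\min\{d,1/2\}$ to reach a point $t'$. The ball $B(t',\sigma/2)$ lies in the disc, and Jensen's inequality on this ball gives $\gamma(t')\le C\sigma^{-m}$. Therefore, for $\|t\|\le1$,
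$$\gamma(t)\le C\sigma^{-m}e^{-d\min\{d,1/2\}/(4s)},\qquad\text{and so}\qquad(1+d^2/s)\,\gamma(t)\le C\sigma^{-m}.\tag{15}$$

**The reweighting.** Put $\xi=w^k/s\le w$ and $\ell=x_h-h_i-\lambda$. Expanding $\phi_x$ gives $\widetilde Q_x^\pm=F_\pm Q_x^\circ/Z_\pm$, where $Z_\pm$ normalizes, $F_\pm=1$ off the discs, and on a disc
$$F_\pm(t)=G\big(\pm\zeta(t)\psi(t/w)\big),\qquad G(v)=\exp\big(\xi\ell v-\xi w^kv^2/2\big).$$
For small $w_0$ we have $(1+|\ell|)^Ke^{Cw|\ell|}\le C\Lambda$. Since $w^k\le\xi$, it follows that on $|v|\le\|\psi\|_\infty$,
$$1/G\le C\Lambda,\qquad|G^{(j)}|\le C\Lambda\xi^j\quad(0\le j\le K).\tag{16}$$
By (14), $|Z_\pm-1|\le C\xi\le1/2$.

**Parts (a) and (b).** By (15), $\int u^2d\gamma\le Cw^{2k}q$. The vertical coupling has squared cost at most $C\sum_i\omega_i\Lambda w^{2k}q$. Also $|F_\pm-1|\le C\Lambda|u|/s$, so
$$\chi^2(\widetilde Q_x^\pm\|Q_x^\circ)\le4\int(F_\pm-1)^2dQ_x^\circ\le C\sum_i\omega_i\Lambda^2w^{2k}q/s^2.$$
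Now (14) proves (a).

For the compact choice, $Q_x^+$ and $Q_x^-$ have the same conditional law outside the two patches $\|t\|\le w$. Each gives those patches mass at most $C\sum_i\omega_i\Lambda q\le Cq$. This proves (b).

**Cancellation of low frequencies.** Take the oscillating choice and let $\Delta=F_+-F_-$. The even Taylor terms of $G$ cancel in $\Delta$. Moreover, $\psi(t/w)=O(w^K)$ wherever $\zeta\ne1$. By (16), uniformly on the disc,
$$\Delta(t)=\zeta(t)H(t/w)+O(\Lambda w^K),\qquad H=\sum_{j<K,\ j\text{ odd}}a_j\psi^j,\quad|a_j|\le C\Lambda\xi.\tag{17}$$
For odd $j$, the function $\sin^jt_1$ has only odd frequencies, while $\psi_0^j$ has frequencies of norm below $1/2$. Every frequency of $H$ thus has first coordinate of modulus at least $1/2$. Consequently $H=\partial_1^jH_j$ for each $j\le K$, where each Schwartz seminorm of $H_j$ is $O(\Lambda\xi)$.

**Transport within a disc.** Let $V(t)=w\zeta(t)H_1(t/w)$. Then $V$ is supported in $\|t\|\le1$, and
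$$\Delta=\partial_1V+O(\Lambda w^K),\qquad\int V^2dt\le C\Lambda^2\xi^2w^{m+2}.$$
Put $E=\xi w\sqrt q+w^K$. Integration by parts, $\|\nabla\log\gamma\|\le2d/s$ and (15) give, for every $C^1$ function $\varphi$,
$$\Big|\int\varphi\Delta\,d\gamma\Big|\le C\Lambda E\big(\|\nabla\varphi\|_{L^2(\gamma)}+\sigma^{-1}\|\varphi\|_{L^2(\gamma)}\big).\tag{18}$$
Let $z^\pm=\int F_\pm d\gamma$ and $\gamma^\pm=F_\pm\gamma/z^\pm$. Taking $\varphi=1$ gives $|z^+-z^-|\le C\Lambda E/\sigma$. We also have
$$\gamma^+-\gamma^-=\frac1{z^+}\Big[\Delta-(z^+-z^-)\frac{F_-}{z^-}\Big]\gamma.$$
When testing this measure we may assume $\int\varphi\,d\gamma=0$. The Poincaré inequality then gives $\|\varphi\|_{L^2(\gamma)}\le C\sigma\|\nabla\varphi\|_{L^2(\gamma)}$. By (16) and (18),
$$\Big|\int\varphi\,d(\gamma^+-\gamma^-)\Big|\le C\Lambda^4E\|\nabla\varphi\|_{L^2(\gamma)}\le C\Lambda^5E\|\nabla\varphi\|_{L^2(\gamma^+)}.$$
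Inequality (13) now yields
$$W_2(\gamma^+,\gamma^-)\le C\Lambda^5E.\tag{19}$$

**The mass of a disc.** We claim that
$$|z^+-z^-|\le C\Lambda w^K.\tag{20}$$
By (17), it suffices to bound $I=\int\zeta(t)H(t/w)\,d\gamma$.

If $\|t_0\|>3/2$, then $d\ge1/2$ on the support of $\zeta$. By (15), the derivatives of $\zeta\gamma$ up to order $K$ are bounded by $C(d/s)^K\sigma^{-m}e^{-d/(8s)}\le C$. Integrating by parts $K$ times gives $|I|\le C\Lambda w^K$.

If $\|t_0\|\le3/2$, the Gaussian $N(t_0,(s/\beta)I_m)$ gives the disc mass at least $c$. Write $I$ as an integral against this Gaussian, divided by that mass. Removing $\zeta$ changes it by $O(\Lambda w^K)$. Fourier inversion and the frequency gap then give
$$|I|\le C\Lambda\big(w^K+e^{-X/12}\big),\qquad X=s/w^2.$$
By hypothesis, $e^{-X/24}\le s^{K/2}$. Also $e^{-X/24}\le CX^{-K/2}$. The product of these bounds is $Cw^K$, which proves (20).

**Conclusion of (c).** Each $\widetilde Q_x^\pm$ is a mixture of three conditional laws: one on each disc, and a common one on the remainder. Since $Z_\pm\ge1/2$, the two weight vectors differ in $\ell^1$ by at most $C\sum_i\omega_i|z_i^+-z_i^-|$. Disc $i$ has weight at most $C\Lambda\omega_i$.

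Couple the shared weight within each piece, and move the excess across the diameter of $\mathcal M_\circ$. By (14), (19) and (20),
$$W_2^2(\widetilde Q_x^+,\widetilde Q_x^-)\le C\sum_i\omega_i\big(\Lambda^{11}E^2+\Lambda w^K\big)\le C\big(\xi^2w^2q+w^K\big).$$
Since $w^K\le w^{2k}q$, part (a) and the triangle inequality prove (c). ∎

**Remark B.5.** If $\operatorname{dist}(x,\mathcal M_\circ)\le1/10$, part (c) holds without its logarithmic hypothesis. That hypothesis was used only to compare mixture weights. For such $x$ and small $\lambda$, comparison of energies shows that $Q_x^\circ$ and $\widetilde Q_x^\pm$ give mass $O(e^{-c/s})$ to the complement of $B(x,1/4)$. This ball either misses both perturbed regions or meets $\mathcal M_\circ$ inside a single disc. The weights therefore differ by $O(e^{-c/s})$, which is $O(w^K)$ whenever the hypothesis fails.

## Appendix C. Proofs of the Main Results

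### C.1 Proof of Theorem 4.1

For (a), apply Lemma A.3 with $\delta=\Phi$. This target is small because $\Phi\le\max\{\varepsilon,s\}$, and $n$ is polynomial in $1/\delta$ by (4). The bound in expectation follows because $g$ is bounded and the failure probability is $O(\delta^2)$.

For (b), first apply Lemma B.2 with $\theta=c\varepsilon$. The kernel $Q^+$ satisfies (2) for both spheres, so Lemma B.1(1) gives $\delta_\star\ge c\varepsilon$. This settles the case $\Phi\ge s^{(k-1)/2}$.

Otherwise $w_*=\Phi^{1/(k-1)}<\sigma$, and
$$\varepsilon=w_*^k(w_*/\sigma)^{m/2}\max\{1,w_*/s\}.$$
Use the oscillating pair with
$$w=c'\min\big\{w_*,\sqrt{s/\log(1/s)}\big\}$$
for a small constant $c'$. Lemma B.4(c) gives $\sup_xW_2(Q_x^+,Q_x^-)\le\varepsilon$, so $Q^+$ is again a valid sampler for both instances. Lemmas B.1(1) and B.3 give $\delta_\star\ge w^{k-1}/10$. This is the stated bound both inside and outside (6). If accuracy is required only within $1/20$ of the manifold, Remark B.5 permits $w=c'w_*$ throughout.

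Finally, increasing $s$ with $w$ fixed preserves the hypotheses of Lemma B.4 and decreases its bounds. The same instances therefore work for all temperatures in $[\tau,1]$ at once. ∎

### C.2 Proof of Theorem 4.2

Here $w^{k-1}=\delta$, and $\varepsilon\le\mathcal E(\delta)$ in both cases. The batch size is $O(n_\star)$, so Lemma A.3 gives the upper bounds.

For the lower bounds, use the compact pair at width $c'w$ for a small constant $c'$. By Lemma B.3, it has no common $c\delta$-solution.

In case (a), take the exact kernels as samplers. Lemmas B.4(b) and B.1(2) give $\mathsf N_{\rm nd}(c\delta)\ge c/q$.

In case (b), take the flattened kernels. They satisfy (2) by Lemma B.4(a), because $\varepsilon\ge w^k\sqrt q$. The $\chi^2$ bound and Lemma B.1(3) give $\mathsf N_{\rm nd}(c\delta)\ge cs^2/(qw^{2k})$. ∎

### C.3 Proof of Proposition 4.3

Take the unit sphere with its uniform law and $f(y)=-y_1$. Let $\widehat Q_x$ be $Q_x$ translated by $\varepsilon e_2$. Put $a=e_1+(\varepsilon/\lambda)e_2$ and $\hat a=a/\|a\|$.

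For $j\ge1$, the points $Y_j=X_j-\varepsilon e_2$ form a Markov chain on the sphere, with transition density proportional to $\exp(\langle y',y+\lambda a\rangle/s)$. This density is positive and continuous, so the chain is uniformly ergodic. By detailed balance, its invariant density is proportional to
$$e^{\langle a,y\rangle/\tau}\,Z(\|y+\lambda a\|/s),$$
with $Z$ as in Lemma B.2.

Let $Y$ have the invariant law, and let $\Theta$ be its angle with $a$. We have $0\le(\log Z)'\le1$ and $\|y+\lambda a\|\ge1/2$. The log-density is therefore an increasing function of $\cos\Theta$ with derivative at most $C/\tau$. It varies by $O(1)$ on each of the two caps where $\sin^2\Theta\le\tau$. Hence $S=\mathbb E\sin^2\Theta\ge c\tau$.

Symmetry about $a$ and monotonicity give $\mathbb E\langle Y,e_2\rangle\ge0$. Since $\varepsilon^2/(2\lambda^2)\le\hat a_2^2\le1/2$, symmetry also gives
$$\mathbb E\langle Y,e_2\rangle^2=\hat a_2^2(1-S)+(1-\hat a_2^2)\frac Sm\ge c\Big(\frac{\varepsilon^2}{\lambda^2}+\tau\Big).$$
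Finally, $\|g(P(Y+\varepsilon e_2))\|^2\ge(\langle Y,e_2\rangle+\varepsilon)^2/4$. Taking expectations proves the claim. ∎
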